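\documentclass{article}
\usepackage[a4paper, total={6.5in, 9in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\Ds{\mathbf{D}_s}
\def\Da{\mathbf{D}_a}
\def\bc{\mathbf{c}}
\def\bd{\mathbf{d}}
\def\be{\mathbf{e}}
\def\bh{\mathbf{h}}
\def\bq{\mathbf{q}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\zero{\mathbf{0}}
\def\deltab{\boldsymbol{\delta}}
\def\Scal{\mathcal{S}}
\def\Kcal{\mathcal{K}}
\def\Ecal{\mathcal{E}}
\def\Vcal{\mathcal{V}}
\def\Rcal{\mathcal{R}}
\def\Ccal{\mathcal{C}}
\def\Rb{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
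\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Recovery guarantees for reverse engineering $\ell_p$ attacks:\\ A proof by linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thaker, Giampouras and Vidal showed that $\ell_1/\ell_2$ minimization identifies the class of an attacked signal and the type of the attack whenever a covering radius is smaller than an angular distance. Their proof combines an exchange argument, strong duality and a formula for the circumradius of a polar body. We give a proof of a few lines that needs none of these. The signal and attack subspaces form a direct sum, so a certificate of optimality can be found by solving one linear system, however redundant the dictionary blocks are. The Cauchy--Schwarz inequality does the rest. The same certificate proves their second recovery theorem, shows that the minimizer is unique, and gives it in closed form. A separate short argument covers subspaces that intersect.
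\end{abstract}

\section{Introduction}

To reverse engineer an adversarial attack is to take a corrupted input $\bx'=\bx+\deltab$ and find both the clean signal $\bx$ and the kind of attack that produced $\deltab$. Thaker, Giampouras and Vidal \cite{TGV} do this by expanding $\bx'$ in a dictionary made of signal blocks and attack blocks, with coefficients of least $\ell_1/\ell_2$ norm. Their main theorem \cite[Theorem 5.5]{TGV} says that only the two correct blocks are used if a geometric \emph{primary recovery condition} (PRC) holds. A second theorem \cite[Theorem 5.8]{TGV} reaches the same conclusion under a weaker \emph{dual recovery condition} (DRC). The subject of the present paper is a simpler proof of both.

\myparagraph{Challenges}
The columns of a block are training examples and are usually linearly dependent. Thus $\bx'$ has many representations in the correct blocks, and no optimal one is given in advance. The proof of the main theorem in \cite{TGV} works around this by comparing optimal values, in four steps:
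\begin{enumerate}
\item An exchange argument reduces recovery to an inequality between two auxiliary programs, one over the correct blocks and one over the wrong blocks.
\item Strong duality bounds the value of the first program by the circumradius of a polar body.
\item A lemma expresses that circumradius through the covering radius.
\item H\"older's inequality bounds the value of the second program from below.
\end{enumerate}
Two more lemmas are needed for the DRC.

\myparagraph{Paper contributions}
Our starting point is that the optimal representation can be written down. The two correct blocks span a direct sum, so all linear dependencies among their columns arise inside the individual blocks. Inside a block the cost is Euclidean, and the pseudoinverse minimizes it.

First, we use this to prove the main theorem from $(\ker\A)^\perp=\Rcal(\A^\top\A)$ and the Cauchy--Schwarz inequality. Steps 1--3 disappear. The proof has no auxiliary program, and it uses no duality or separation theorem, no compactness and no differentiation. It also yields uniqueness and a formula for the minimizer.

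Second, we obtain the DRC theorem from the same proof by adding one use of the parallelogram law.

Finally, we settle two points of scope. We prove the claim of \cite[Remark 5.2]{TGV} that the signal class is still recovered when the sum is not direct. We also show that the conditions must involve all the wrong blocks, some of which are missing from an index range printed in \cite{TGV}.

\section{Related Work}

\myparagraph{Geometric conditions for subspace-preserving recovery}
For blocks of one column, the PRC and DRC are due to You and Vidal \cite{YV}, as is the four-step scheme above. The exchange argument goes back to Elhamifar and Vidal \cite{EV}, and Wang et al.\ \cite{Wang} consider atomic norms. The shortest earlier route that we know replaces the exchange argument by a dual certificate; see Soltanolkotabi and Cand\`es \cite{SC} and Robinson, Vidal and You \cite{RVY}. That certificate is a maximizer of a dual program, so the route still rests on strong duality. These works on $\ell_1$ minimization must allow dependencies between different blocks. The direct sum in \cite{TGV} excludes such dependencies among the correct blocks, and this is what we exploit.

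\myparagraph{Explicit certificates}
The device of solving a linear system for a certificate with prescribed signs is due to Fuchs \cite{Fuchs}, and Tropp \cite{Tropp} showed how to verify it without convex analysis. Pseudoinverse arguments for block sparsity appear in Eldar, Kuppinger and B\"olcskei \cite{EKB} and in Cand\`es and Recht \cite[Section 2]{CR}. For independent atoms, the dual points are described through sign vectors in \cite{YV}. All these results assume that the active columns are linearly independent. We claim no novelty for the certificate method. What we add is that it applies to the redundant blocks of \cite{TGV} once the signs are taken from the blockwise pseudoinverse, and that the PRC and DRC then bound the certificate straight from their definitions.

\section{Block-sparse model and optimization problem}

We use the model of \cite{TGV}. There is a signal block $\Ds[i]$ for each class $i$, and an attack block $\Da[i][j]$ for each class $i$ and attack type $j$. Each block has $m$ unit columns in $\Rb^n$ and may have any rank. (If the sizes differ, let $m$ be the largest.) Fix the true class $i^*$ and the true attack type $j^*$, and put
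\[
\A_1=\Ds[i^*],\qquad \A_2=\Da[i^*][j^*],\qquad \A=[\A_1,\A_2].
\]
Let $\B$ consist of all the other blocks. With $\Rcal$ denoting the range, the signal subspace is $\Scal_1=\Rcal(\A_1)$, the attack subspace is $\Scal_2=\Rcal(\A_2)$, and their sum is $\Scal=\Rcal(\A)$.

For a vector $\bc$ with blocks $\bc_k$, let $\|\bc\|_{1,2}=\sum_k\|\bc_k\|_2$ and $\|\bc\|_{\infty,2}=\max_k\|\bc_k\|_2$. Cauchy--Schwarz in each block gives $\ip{\bd}{\bc}\le\|\bd\|_{\infty,2}\|\bc\|_{1,2}$. In this notation the program of \cite{TGV} reads
\begin{equation}\label{eq:P}
\min_{\bu,\bw}\ \|\bu\|_{1,2}+\|\bw\|_{1,2}\quad\text{s.t.}\quad \bx'=\A\bu+\B\bw .
\end{equation}
Recovery succeeds when every minimizer has $\bw=\zero$.

\section{Theoretical analysis of the recovery conditions}

In this section we state the two conditions and the results. The proofs are in Appendix~\ref{app}. The definitions are those of \cite{TGV}, where $\theta$ and $\gamma$ are written $\theta_{1,2}$ and $\gamma_{1,2}$.

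\begin{definition}
For a block matrix $\D$, a vector $\bv\ne\zero$ and a set $\Vcal\subseteq\Rb^n$, the \emph{angular distances} are
\[
\theta(\bv,\D)=\cos^{-1}\left(\frac{\|\D^\top\bv\|_{\infty,2}}{\sqrt m\,\|\bv\|_2}\right),
\qquad
\theta(\Vcal,\D)=\inf_{\bv\in\Vcal\setminus\{\zero\}}\theta(\bv,\D).
\]
The \emph{covering radius} of the correct blocks is $\gamma(\A)=\sup_{\bv\in\Scal\setminus\{\zero\}}\theta(\bv,\A)$.
\end{definition}

For nonzero $\bv\in\Scal$ we have $\theta(\bv,\A)\le\gamma(\A)$. As $\cos^{-1}$ is decreasing,
\begin{equation}\label{eq:angle}
\gamma(\A)<\theta(\bv,\B)\quad\Longrightarrow\quad \|\B^\top\bv\|_{\infty,2}<\|\A^\top\bv\|_{\infty,2}.
\end{equation}
We need nothing else about angles.

The first result is the main theorem of \cite{TGV}, with a sharper conclusion. A dagger denotes the pseudoinverse: for $\by\in\Scal_k$, the vector $\A_k^\dagger\by$ is the solution of $\A_k\bc=\by$ orthogonal to $\ker\A_k$.

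\begin{theorem}\label{thm:prc}
Let $\Scal=\Scal_1\oplus\Scal_2$, and let $\bx'=\bx+\deltab$ with $\bx\in\Scal_1$ and $\deltab\in\Scal_2$. If
\begin{equation}\tag{PRC}
\gamma(\A)<\theta(\Scal,\B),
\end{equation}
then the unique minimizer of \eqref{eq:P} is $\bu=(\A_1^\dagger\bx,\ \A_2^\dagger\deltab)$, $\bw=\zero$.
\end{theorem}

The minimizer therefore returns the clean signal $\bx=\A_1\bu_1$ and the attack $\deltab=\A_2\bu_2$. When both are nonzero, its nonzero blocks are exactly those labelled $i^*$ and $(i^*,j^*)$.

The second condition tests only some of the directions in $\Scal$.

\begin{definition}
The \emph{polar set} of the correct blocks is $\Kcal=\{\bv\in\Scal:\|\A^\top\bv\|_{\infty,2}\le\sqrt m\}$. Its extreme points are the \emph{dual points}, and we write $\Ecal$ for the set of them.
\end{definition}

\begin{theorem}\label{thm:drc}
Theorem~\ref{thm:prc} remains true when the PRC is replaced by
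\begin{equation}\tag{DRC}
\gamma(\A)<\theta(\Ecal,\B).
\end{equation}
\end{theorem}

The direct sum is a hypothesis of \cite{TGV} (see Proposition 5.1 and Theorem 5.5 there). Without it, $\bx'$ does not determine $\bx$ and $\deltab$. The wrong blocks still vanish, as the next result shows. It plays no part in the proofs of the two theorems.

\begin{proposition}\label{prop:overlap}
Let $\Scal_1\cap\Scal_2$ be arbitrary and let $\bx'\in\Scal$. Under either the PRC or the DRC, every minimizer of \eqref{eq:P} has $\bw=\zero$.
\end{proposition}

\begin{remark}\label{rem:index}
The prose of \cite{TGV} describes the competing atoms as those of the remaining blocks, which is our $\B$. The index range printed there, however, lists only the attack blocks with $j\ne j^*$. It leaves out $\Da[i][j^*]$ for $i\ne i^*$, although these blocks occur in the program. Read that way the theorem is false (Appendix~\ref{app:example}), so we follow the prose. Nothing is lost by this choice. Our proofs hold for an arbitrary block matrix $\B$, and for the shorter list, \eqref{eq:chain} with $\bu=\zero$ gives the strict inequality between correct-class and wrong-class costs that is derived in \cite{TGV}.
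\end{remark}

\section{Conclusion}

Both recovery theorems of \cite{TGV} follow from one explicit certificate. The direct sum makes the linear system for the certificate solvable, and the geometric condition is used only at its solution. The argument does not depend on there being exactly two correct blocks. It applies unchanged to a sum of several attacks, provided that the correct blocks span a direct sum.

\begin{thebibliography}{10}

\bibitem{CR}
E.~Cand\`es and B.~Recht.
Simple bounds for recovering low-complexity models.
\emph{Mathematical Programming}, 141, 2013. arXiv:1106.1474.

\bibitem{EKB}
Y.~C. Eldar, P.~Kuppinger, and H.~B\"olcskei.
Block-sparse signals: Uncertainty relations and efficient recovery.
\emph{IEEE Transactions on Signal Processing}, 58(6), 2010. arXiv:0906.3173.

\bibitem{EV}
E.~Elhamifar and R.~Vidal.
Block-sparse recovery via convex optimization.
\emph{IEEE Transactions on Signal Processing}, 60(8), 2012. arXiv:1104.0654.

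\bibitem{Fuchs}
J.-J. Fuchs.
On sparse representations in arbitrary redundant bases.
\emph{IEEE Transactions on Information Theory}, 50(6), 2004.

\bibitem{RVY}
D.~P. Robinson, R.~Vidal, and C.~You.
Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis.
arXiv:1912.13091, 2019.

\bibitem{SC}
M.~Soltanolkotabi and E.~J. Cand\`es.
A geometric analysis of subspace clustering with outliers.
\emph{Annals of Statistics}, 40(4), 2012.

\bibitem{TGV}
D.~Thaker, P.~Giampouras, and R.~Vidal.
Reverse engineering $\ell_p$ attacks: A block-sparse optimization approach with recovery guarantees.
arXiv:2203.04886, 2022.

\bibitem{Tropp}
J.~A. Tropp.
Recovery of short, complex linear combinations via $\ell_1$ minimization.
\emph{IEEE Transactions on Information Theory}, 51(4), 2005.

\bibitem{Wang}
Y.~Wang, Y.~Y. Tang, L.~Li, H.~Chen, and J.~Pan.
Atomic representation-based classification: Theory, algorithm, and applications.
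\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 41(1), 2019.

\bibitem{YV}
C.~You and R.~Vidal.
Geometric conditions for subspace-sparse recovery.
In \emph{International Conference on Machine Learning}, 2015.
Longer version: Subspace-sparse representation, arXiv:1507.01307.

\end{thebibliography}

\appendix
\section{Theoretical Results}\label{app}

\subsection{Proof of Theorem \ref{thm:prc}}

\begin{proof}
Put $\bz=(\bz_1,\bz_2)=(\A_1^\dagger\bx,\A_2^\dagger\deltab)$, so that $\A\bz=\bx'$. Write $\bz_k=\|\bz_k\|_2\,\be_k$ with $\be_k$ a unit vector orthogonal to $\ker\A_k$; if $\bz_k=\zero$, take any such vector.

Since the sum is direct, $\ker\A=\ker\A_1\times\ker\A_2$. Hence $\be=(\be_1,\be_2)$ lies in $(\ker\A)^\perp=\Rcal(\A^\top\A)$, that is,
\[
\A^\top\bv=\be\quad\text{for some nonzero }\bv\in\Scal .
\]
By the PRC and \eqref{eq:angle}, $\rho:=\|\B^\top\bv\|_{\infty,2}<\|\be\|_{\infty,2}=1$. Every feasible pair $(\bu,\bw)$ satisfies
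\begin{equation}\label{eq:chain}
\|\bz\|_{1,2}=\ip{\be}{\bz}=\ip{\bv}{\bx'}=\ip{\be}{\bu}+\ip{\B^\top\bv}{\bw}\le\|\bu\|_{1,2}+\rho\,\|\bw\|_{1,2}.
\end{equation}
So $(\bz,\zero)$ is optimal, and every feasible pair with $\bw\ne\zero$ costs strictly more. This proves recovery.

For uniqueness, let $(\bu,\zero)$ be feasible. Then $\bu_k-\bz_k\in\ker\A_k$ is orthogonal to $\bz_k$, so $\|\bu_k\|_2>\|\bz_k\|_2$ unless $\bu_k=\bz_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:drc}}

\begin{proof}
The PRC was used only at the vector $\bv$, and angles are unchanged by scaling. It is therefore enough to check that $\sqrt m\,\bv\in\Kcal$ is an extreme point. Suppose $\sqrt m(\bv\pm\bh)\in\Kcal$ for both signs. Then $\bh\in\Scal$, and for $k=1,2$,
\[
2\ge\|\be_k+\A_k^\top\bh\|_2^2+\|\be_k-\A_k^\top\bh\|_2^2=2+2\|\A_k^\top\bh\|_2^2 .
\]
Thus $\bh$ is also orthogonal to $\Scal$, and $\bh=\zero$.
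\end{proof}

\subsection{Proof of Proposition \ref{prop:overlap}}

The first half adapts to blocks an implication known for $m=1$ \cite{YV,RVY}. The second half is the classical nearest-point argument for separating a point from a convex set.

\begin{proof}
The map $\bv\mapsto\|\A^\top\bv\|_{\infty,2}$ is a norm on $\Scal$, and $\Kcal$ is its closed ball of radius $\sqrt m$. Among the maximizers of the convex function $\|\B^\top\bv\|_{\infty,2}$ on $\Kcal$, choose $\bv_0$ of greatest Euclidean length. If $\bv_0$ were the midpoint of two distinct points of $\Kcal$, both would be maximizers and one would be longer. So $\bv_0\in\Ecal$, and in particular $\bv_0\neq\zero$. Under either condition, \eqref{eq:angle} shows that the maximum equals $\rho\sqrt m$ with $\rho<1$. By homogeneity,
\[
\|\B^\top\bq\|_{\infty,2}\le\rho\,\|\A^\top\bq\|_{\infty,2}\qquad\text{for all }\bq\in\Scal .
\]

Let $(\bu,\bw)$ be feasible and put $\tau=\|\bu\|_{1,2}+\rho\|\bw\|_{1,2}$. Let $\A\bz$, with $\|\bz\|_{1,2}\le\tau$, be the point nearest to $\bx'$ in the compact convex set $\Ccal=\{\A\bc:\|\bc\|_{1,2}\le\tau\}$. The residual $\bq=\bx'-\A\bz$ lies in $\Scal$. It satisfies $\ip{\bq}{\by-\A\bz}\le0$ for all $\by\in\Ccal$, since otherwise a small step towards $\by$ would reduce the distance. Hence
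\[
\ip{\bq}{\A\bz}=\max_{\by\in\Ccal}\ip{\bq}{\by}=\tau\|\A^\top\bq\|_{\infty,2}\ge\ip{\A^\top\bq}{\bu}+\ip{\B^\top\bq}{\bw}=\ip{\bq}{\bx'},
\]
which says that $\|\bq\|_2^2\le0$. So $(\bz,\zero)$ is feasible with cost at most $\tau$. If $\bw\ne\zero$, this is less than the cost of $(\bu,\bw)$.
\end{proof}

\subsection{Example for Remark \ref{rem:index}}\label{app:example}

Take $n=3$, $m=1$, two classes, one attack type and $i^*=j^*=1$, with
\[
\Ds[1]=(1,0,0)^\top,\quad \Da[1][1]=(0,1,0)^\top,\quad \Ds[2]=(0,0,1)^\top,\quad \Da[2][1]=\tfrac19(8,4,-1)^\top .
\]
If $\Da[2][1]$ is left out of the conditions, both read $\pi/4<\pi/2$ and hold. For $\bx'=(8,4,0)^\top$, the feasible coefficient vectors, in the order displayed, are $(8(1-t),\,4(1-t),\,t,\,9t)$ with $t\in\Rb$. Their cost $12|1-t|+10|t|$ has its unique minimum at $t=1$, where only the blocks of the wrong class are used.

\end{document}
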